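# Peer Offloading with Delayed Signaling: Tight Worst-Case Response Time Bounds for Linear and Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer offloading lets the base stations (BSs) of a mobile edge network serve each other's tasks. The worst-case response time guarantee of He and Wang contains a round trip across the whole network, and it assumes that every arrival is known everywhere at once. We determine how far such a guarantee can be improved on a large line or square grid with independent arrivals of known rates. News of an arrival takes $\tau(r)\le r$ slots to cover distance $r$, where $\tau$ is nondecreasing and $\tau(r)/r$ is nonincreasing. Consider a fluid plan that offloads over distance at most $\rho$ and gives every BS at least constant throughput. For small $\varepsilon$, let $J=\lceil\log_2(1/\varepsilon)\rceil$. On a line, an online policy attains the plan's utility up to $O(\varepsilon)$ per BS with worst-case response time
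$$2\rho+O\Big(J^{3/4}+\sqrt{J\textstyle\sum_{j=1}^J\tau(2^j)/2^j}\,\Big).$$
In the plane, $2\rho+O(J^{1/3})$ suffices. For every such $\tau$, networks with $\rho=1$ show that both bounds are tight up to constant factors. The policy for the line is not computationally efficient in general.

## I. Introduction

In mobile edge computing (MEC), BSs process tasks close to the users who generate them. A single BS has little computing power and a limited energy budget, so it may hand tasks to its peers. For real-time applications, the result must return within a fixed time, including the trip to the peer and back.

He and Wang [1] studied this requirement under stochastic arrivals. They first solve the problem with zero trip times and then add $2\delta^{max}$, the longest round trip in the network. For a utility gap of $O(\varepsilon)$ per BS, their $O(1/V)$–$O(V)$ tradeoff gives response time $2\delta^{max}+O(1/\varepsilon)$.

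This leaves two questions. The first is whether the diameter and the term $1/\varepsilon$ are necessary in a large network. The second concerns information. Tasks in [1] need time to travel, but the controller sees all queues instantly. It is unclear which guarantees survive when control messages also need time.

We answer both questions for large lines and square grids with known rates. Our contributions are as follows.

(1) We give policies with the response times stated in the abstract, for every fluid plan whose per-BS throughputs are bounded below. The plan's range replaces the diameter, and a power of $\log(1/\varepsilon)$ replaces $1/\varepsilon$.

(2) We prove matching lower bounds on a simple network of range one, for all randomized policies and every admissible $\tau$. On a line, signaling delay costs only a constant factor if and only if $\sum_{j\le J}\tau(2^j)/2^j=O(\sqrt J)$. Any fixed finite signaling speed therefore raises the optimum from $\Theta(J^{3/4})$ to $\Theta(J)$. In the plane, the cost is always a constant factor.

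(3) Our main tool extends the Leighton–Shor discrepancy bound to closed curves whose random environment may be replaced along the way, everywhere outside the region currently visible.

Section II discusses earlier work. Section III gives the model, the theorems and a problem transformation. Sections IV and V construct the policies, Section VI proves the lower bounds, and Section VII concludes.

## II. Related Works

Chen, Zhou and Xu [2] minimize average delay in energy-constrained peer offloading. He and Wang [1] obtain hard guarantees from the head-of-line technique of Neely [3]. Their framework allows arbitrary trip times and unknown rates, which ours does not.

Section IV of [1] also states that, with known rates, the fluid optimum is attained after a wait of one slot. That statement needs a further hypothesis. Take two BSs of rate $1/2$, with energy for one to work always and the other never. The fluid optimum serves everything. Yet for any response time $L$, a run of $L+1$ slots with two arrivals each overloads the working BS.

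The closest mathematical results concern offline matching. Leighton and Shor [4] proved that $n$ random points of unit density in a square can be matched to a grid with maximum displacement $O(\log^{3/4}n)$. The lower bound is due to Shor [5], and [7] gives a chaining treatment. In three dimensions the order is $\log^{1/3}n$ [6]. These results explain our exponents $3/4$ and $1/3$, with time as an extra coordinate, but their matchings use all the points at once. Shor's online bin-packing analysis [5] involves a one-sided matching with no bound on displacement. Kanoria's work on dynamic spatial matching [8], [9] concerns expected matching costs.

Restricted information has been studied in graphical allocation. Bansal and Feldheim [10] obtain polylogarithmic load gaps on a cycle using global information. Okechukwu [11] shows that monotone rules seeing only the two endpoint loads have gap $\Omega(\sqrt n)$. In control theory, finite signaling speed and communication delays have been studied for linear controllers [12], [13]. We know of no earlier tight bound for hard deadlines as a function of the signaling delay.

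Our proofs borrow dyadic averaging, as in [8], [10], and Shor's recursive curve [5]. They also use polygonal approximation [4], Jones's flatness numbers [14], and the indistinguishability graphs of distributed computing [15].

## III. System Model

### A. Network and Policies

There are $N=N_0^d$ BSs at the points of $\{0,\dots,N_0-1\}^d$, where $d\in\{1,2\}$. The trip time $\delta_{mn}$ is the $\ell_1$ distance. The arrivals $A_n(t)$ are independent Bernoulli variables with means $\lambda_n$.

Each BS serves at most one task per slot. As in [1], its energy budget limits its time-average expected service rate to some $\mu_n^{max}\in[0,1]$. A policy obeying these limits is *feasible*. Time averages are assumed to exist.

A task arriving at BS $n$ in slot $t$ may be sent, served or dropped from slot $t+1$ on. If BS $m$ serves it in slot $t'$, its response time is $t'-t+\delta_{mn}$. A policy has *worst-case response time* $L$, a positive integer, if no served task exceeds $L$. Without loss of generality, a task is dropped whenever keeping or sending it would make it miss this bound. Every task thus leaves within $L$ slots, stays within distance $L$ of its origin, and makes no hop longer than $L$.

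Let $\bar y_n$ be the time-average expected number of served tasks originating at $n$. The utility is $\sum_n g_n(\bar y_n)$, where each $g_n$ is concave, nondecreasing and $\nu$-Lipschitz.

A *signaling delay* is a nondecreasing function $\tau:[0,\infty)\to[0,\infty)$ with $\tau(r)\le r$ and $\tau(r)/r$ nonincreasing. Such a function is subadditive, so relaying does not speed up news.

**Definition 1.** In a *$\tau$-policy*, the actions of BS $n$ in slot $t$ depend only on a shared random seed, independent of the arrivals, and on those $A_m(t')$ with $t'\le t-\tau(\delta_{mn})$.

The centralized setting of [1] is $\tau=0$.

A *plan* is a nonnegative matrix $(p_{nm})$ with
$$y_n:=\sum_m p_{nm}\le\lambda_n,\qquad \sum_n p_{nm}\le\mu_m^{max}.$$
It has *range* $\rho\in\mathbb Z_{\ge0}$ if $p_{nm}=0$ whenever $\delta_{nm}>\rho$. It is *$\kappa$-dense* if every $y_n\ge\kappa$. Maximizing $\sum_n g_n(y_n)$ over all plans is the fluid problem $P_k$ of [1].

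### B. Main Results

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $C_\kappa$ depends only on $\kappa$. Put $J=\lceil\log_2(1/\varepsilon)\rceil$ and
$$\Gamma(q)=\sum_{j=1}^q\frac{\tau(2^j)}{2^j},\qquad \Phi_1(q)=q^{3/4}+\sqrt{q\,\Gamma(q)},\qquad \Phi_2(q)=q^{1/3}.$$
The summands of $\Gamma$ are nonincreasing and at most one. Hence, for positive integers $i$ and $q$,
$$\Phi_d(q)\le2q,\qquad \Phi_d(iq)\le i\,\Phi_d(q).\tag{1}$$

**Theorem 1.** For every $\kappa>0$ there is $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $N_0\ge\varepsilon^{-3}$. Given the rates, a signaling delay $\tau$ and a $\kappa$-dense plan of range $\rho$, there is a feasible $\tau$-policy with utility at least $\sum_n g_n(y_n)-\nu\varepsilon N$ and worst-case response time at most $2\rho+C_\kappa\Phi_d(J)$.

In the *alternating network*, $N_0$ is even, $\lambda_n=1/2$ and $g_n(y)=y$. BSs with even coordinate sum have $\mu_n^{max}=1$, and the others have $\mu_n^{max}=0$. Pairing neighbors gives a $1/2$-dense plan of range one with the optimal utility $N/2$.

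**Theorem 2.** Let $\varepsilon$ be below an absolute constant and let $N_0\ge\varepsilon^{-3}$. For every signaling delay $\tau$, every feasible $\tau$-policy on the alternating network with utility at least $N/2-\varepsilon N$ has worst-case response time at least $c\,\Phi_d(J)$.

The two theorems give the following optimal orders for the alternating network.

| Network | Signaling delay $\tau(r)$ | Optimal response time |
|---|---|---|
| Line | $0$ | $J^{3/4}$ |
| Line | $r/v$, with $v\ge1$ | $J^{3/4}+J/\sqrt v$ |
| Line | $\min(r,\tau_0)$, with $2\le\tau_0\le1/\varepsilon$ | $J^{3/4}+\sqrt{J\log\tau_0}$ |
| Line | $r/\log_2^{\alpha}(2+r)$, with $0\le\alpha\le1/2$ | $J^{1-\alpha/2}$ |
| Plane | any | $J^{1/3}$ |

### C. Problem Transformation

Using the seed, admit each arrival at $n$ independently with probability $y_n/\lambda_n$. Let $\xi(n,t)$ be the indicator of an admitted arrival minus $y_n$. These variables are independent and centered, and each lies in an interval of length one.

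Fix an integer $\ell\ge80/\kappa$ and a power of two $k\ge2$, and let $R=k\ell$. Divide the network into *blocks* of side $R$, dropping the tasks of incomplete blocks. Divide time into *epochs* of $R$ slots. A block consists of $k^d$ *cells* of side $\ell$, and an epoch consists of $k$ *frames* of $\ell$ slots. Each block and epoch is treated separately, with time counted from the start of the epoch.

Cell $Q$ admits on average $w_Q=\ell\sum_{n\in Q}y_n$ tasks per frame. Put $\theta=\kappa\ell^{d+1}/10$, so that $w_Q\ge10\theta$ and $\theta\ge8$.

**Definition 2.** A *balancing rule* assigns a real transfer $\pi_e(f)$ to each frame $f=1,\dots,k$ and each cell face $e$, including faces on the block boundary. The sign gives its direction. Let $s_Q(f)$ be the number of tasks admitted in $Q$ during frames $1,\dots,f$, plus the net transfer into $Q$ in those frames. We require:

(a) Every BS within distance $4\ell$ of $e$ can compute $\pi_e(f)$ by time $(f+5)\ell$.

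(b) With probability at least $1-1/k$, all the numbers $|\pi_e(f)|$ and $|s_Q(f)-fw_Q|$ are at most $\theta/2$.

**Lemma 1.** If every block has a balancing rule, there is a feasible $\tau$-policy with worst-case response time at most $2\rho+C\ell$, with $\bar y_n\le y_n$ for all $n$, and with
$$\sum_n(y_n-\bar y_n)\le CN(1/k+R/N_0).$$

*Proof.* Round the cumulative transfer across each face down to an integer. Then (b) holds with $\theta$ in place of $\theta/2$.

*Lists.* Each cell keeps a list of tasks. For each frame, it assigns newly admitted tasks to its outgoing transfers in a fixed order. It then appends its remaining new tasks and the incoming transfers to its list. This is bookkeeping only, and no task moves yet. Transfers out of the block are dropped. Dummy entries fill transfers into the block and any shortage of new tasks.

On the event in (b), a cell admits at least $w_Q-6\theta\ge4\theta$ tasks in every frame. There is then no shortage, and its list has length $s_Q(f)$ after frame $f$.

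*Reservations.* Give list position $i\le kw_Q$ the time interval $[(i-1)\ell/w_Q,\,i\ell/w_Q)$. Join this position to each pair $(m,t)$, $0\le t<R$, with weight $\sum_{n\in Q}p_{nm}$ times the overlap of its interval with $[t,t+1)$. Every position has total weight one. Over all cells of the network, $(m,t)$ has total weight at most $\mu_m^{max}$.

By integrality of the bipartite matching polytope, these weights are the marginals of a random matching that covers all positions. Draw it from the seed. A position matched to $(m,t)$ reserves slot $t+\rho+C_0\ell$ at BS $m$, where $C_0$ is a large absolute integer. Only reserved slots are used, so the policy is feasible.

*Service.* Consider a task admitted in frame $f$. By (a) and $\tau(r)\le r$, its origin knows its list position by time $(f+5)\ell$. If that position is matched to $(m,t)$ with $(f-3)\ell\le t\le(f+1)\ell$, the origin sends the task to $m$. Otherwise it drops the task. The distance to $m$ is at most $\rho+4\ell$, so the task arrives in time. Its response time is at most $2\rho+C\ell$.

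*Loss.* On the event in (b), a position filled in frame $f$ satisfies $(f-1)w_Q-\theta<i\le fw_Q+\theta$. The condition on $t$ thus holds whenever $i\le kw_Q$. The only losses are at most $\theta+1$ final entries per cell and at most $2d\,k^d\theta$ transfers out of the block. These total $O(R^{d+1}/k)$. Failure of (b) adds at most $R^{d+1}/k$ in expectation. Incomplete blocks contain $O(NR/N_0)$ BSs. ∎

## IV. Algorithm for Planar Networks

In the plane, it suffices to spread each imbalance over larger and larger squares, slowly enough for the news to arrive first.

**Lemma 2.** For every $\tau$, a balancing rule exists if $d=2$ and $\ell\ge C_\kappa(\log k)^{1/3}$, or if $d=1$ and $\ell\ge C_\kappa\log k$.

*Proof.* Let $\zeta_f(Q)$ be the sum of $\xi$ over cell $Q$ and frame $f$. Let $E_j$ average over dyadic cubes of side $2^j$ cells.

Stage $j\ge0$ for frame $f$ turns $E_j\zeta_f$ into $E_{j+1}\zeta_f$. Each cell sends a $2^{-d}$ share of its value to its counterpart in each sibling cube, along a row and then a column. The stage runs in equal parts during frames $f+h$ with $2^{j+2}\le h<2^{j+3}$, stopping at the end of the epoch. It uses information from distance at most $2^{j+2}\ell$, so (a) holds.

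Each face carries $O(2^j)$ paths of a stage $j$. Both $\pi_e(f)$ and $s_Q(f)-fw_Q$ are therefore linear forms in the variables $\zeta$ in which frames currently in stage $j$ contribute $O(2^{j(d+1)})$ coefficients of size $O(2^{-jd})$. Frames that have not reached stage $0$ contribute $O(1)$ coefficients of size one.

The squared coefficients sum to $O(1)$ for $d=2$ and to $O(\log k)$ for $d=1$. By Hoeffding's inequality, each form exceeds $\theta/2$ in absolute value with probability at most $2e^{-c\kappa^2\ell^3}$ or $2e^{-c\kappa^2\ell^2/\log k}$, respectively. A union bound over $O(k^{d+1})$ forms gives (b). ∎

On a line, this explicit rule has optimal order for a fixed signaling speed. To benefit from faster signaling we use a different rule.

## V. Algorithm for Linear Networks

On a line, a cumulative transfer is one number for each place, time and local view. Condition (b) becomes a system of difference constraints, which is solvable when a certain graph has no positive cycle. A cycle in this graph can pass through many different arrival histories. The main step is to bound such cycles.

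### A. Good Configurations

Identify a block and epoch with $[0,R]^2$. The coordinates are $(x,t)$, with time pointing upward. Regard a configuration $\xi$ as a step function on the half-open unit squares, zero outside the block and epoch. Write $\xi(\Omega)=\int_\Omega\xi$. The region visible from $z=(x,t)$ is
$$\mathcal V(z)=\{(x',t'):t'\le t-\tau(|x'-x|)\}.$$

For an oriented polygonal path $\chi$, define
$$W_\xi(\chi)=\int_\chi\Big(\int_{-\infty}^t\xi(x,t')\,dt'\Big)dx.$$
This depends only on the values of $\xi$ beneath $\chi$. It vanishes on vertical segments and equals $\pm\xi(T)$ on the boundary of a triangle $T$.

Set
$$q=\lceil2\log_2R\rceil,\qquad a=q^{-1/2},\qquad \sigma_j=\frac{\tau(2^j)+1}{2^j},\qquad \sigma=\sum_{j=1}^q\sigma_j\le\Gamma(q)+1.$$

A *code* records the position of a curve, together with its direction and flatness at each scale. It consists of

- a point $z\in\mathbb Z^2\cap[0,R]^2$;
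- positive integers $b_1,\dots,b_q\le9/a$;
- vectors $v_1,\dots,v_q\in a\mathbb Z^2$ with $|v_j|\le4$ and $|v_j-v_{j-1}|\le2a(b_j+b_{j-1})$.

Its *weight* is $S=\sum_jb_j\ge q$. Its $j$th *tube* $P_j$ is the smallest rectangle parallel to $v_j$ containing all points within $6\cdot2^j(ab_j+\sigma_j)$ of the segment $z+[-2^{j+1},2^{j+1}]v_j$. If $v_j=0$, take it parallel to the axes. Since $ab_j+\sigma_j\le11$, its area satisfies
$$|P_j|\le C4^j(ab_j+\sigma_j).\tag{2}$$

Let $X_\xi(P)$ be the supremum of $|\xi(T)|$ over triangles $T\subset P$.

**Lemma 3.** With probability at least $1-2^{-q}$, every code satisfies
$$\sum_{j=1}^q2^{-j}X_\xi(P_j)\le C\sqrt{S(aS+\sigma)}.\tag{3}$$

*Proof.* See Appendix A. ∎

Call such configurations *good*.

For a curve $\gamma:\mathbb R\to\mathbb R^2$ and an interval $I$, let $\operatorname{dev}(I)$ be the least uniform distance on $I$ between $\gamma$ and an affine map. Put
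$$\beta_j(u)=2^{-j}\operatorname{dev}\big([u-2^{j+3},u+2^{j+3}]\big).$$
The next lemma is a form of the standard square-function estimate of [14].

**Lemma 4.** If $\gamma$ is $1$-Lipschitz and $\Lambda$-periodic, then $\sum_{j\ge1}\int_0^\Lambda\beta_j(u)^2\,du\le C\Lambda$.

*Proof.* See Appendix B. ∎

### B. Closed-Walk Bound

A *closed walk* consists of points $z_0,\dots,z_m=z_0$ of $(\ell\mathbb Z)^2\cap[0,R]^2$, with consecutive points at distance $\ell$, and good configurations $\xi_1,\dots,\xi_m,\xi_{m+1}=\xi_1$. We require only that $\xi_i=\xi_{i+1}$ on $\mathcal V(z_i)$. Its *gain* is $\sum_{i=1}^mW_{\xi_i}([z_{i-1},z_i])$.

**Lemma 5.** Every closed walk has gain at most $Mm\ell$, where $M=C\Phi_1(q)$.

*Proof.* By repeating the walk, assume that $2^q$ divides $\Lambda=m\ell$. Let $\gamma(u)=(x(u),t(u))$ be its periodic unit-speed parametrization. Write $\xi^u=\xi_i$ for $u\in[(i-1)\ell,i\ell)$, extended periodically. The definition of a walk implies:

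(∗) If a point lies in $\mathcal V(\gamma(u))$ for all $u$ in an interval, then the value of $\xi^u$ at that point is constant on the interval.

*Step 1: lowered chords.* For a dyadic interval $I$, let $\hat I$ be its parent and $3I$ its concentric triple. Put
$$h_I=2\operatorname{dev}(3\hat I)+\tau(4|I|).$$
Let $\chi_I$ be the chord of $\gamma$ over $I$, translated downward by $h_I$. Choose $u_I\in I$ maximizing $t(u)$, and set $G(I)=W_{\xi^{u_I}}(\chi_I)$. Note that $\chi_I\subset\mathcal V(\gamma(u_I))$.

If $|I|=1$, then $\gamma(I)$ lies within one step of the walk. The configuration of that step agrees with $\xi^{u_I}$ beneath $\chi_I$. So $G(I)$ differs from the gain along $I$ by at most $h_I\le10$. If $|I|=2^q$, then $|G(I)|\le R^2\le|I|$.

For a dyadic $K$ with children $K_1,K_2$, let $\Delta(K)=G(K_1)+G(K_2)-G(K)$. Telescoping gives
$$\text{gain}\le11\Lambda+\sum_{K\subset[0,\Lambda],\ 2\le|K|\le2^q}|\Delta(K)|.\tag{4}$$

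*Step 2: a common configuration.* Take a best affine approximation of $\gamma$ on $3K$. Let $K^+$ be the right third of $3K$ if its time coordinate is nondecreasing, and the left third otherwise. We claim that
$$G(I)=W_{\xi^u}(\chi_I)\qquad\text{for all }I\in\{K,K_1,K_2\}\text{ and }u\in K^+.\tag{5}$$

For $u'$ between $u_I$ and $u$, the choice of $K^+$ gives
$$t(u')\ge t(u_I)-2\operatorname{dev}(3K)\ge t(u_I)-2\operatorname{dev}(3\hat I).$$
Every point of $\chi_I$ thus has time at most $t(u_I)-h_I\le t(u')-\tau(4|I|)$. Its horizontal distance from $\gamma(u')$ is at most $2|K|\le4|I|$. So $\chi_I$ and everything beneath it lie in $\mathcal V(\gamma(u'))$. Now (∗) proves (5).

Since $h_{K_1}=h_{K_2}$, the three chords and two vertical segments form a closed pentagon, possibly self-intersecting. By (5), $\Delta(K)$ equals $W_{\xi^u}$ of this pentagon for every $u\in K^+$. The pentagon is a sum of three oriented triangle boundaries. Hence
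$$|\Delta(K)|\le3X_{\xi^u}(P)\tag{6}$$
for every $u\in K^+$ and every rectangle $P$ containing its five vertices.

*Step 3: one code for each $u$.* Let $\tilde v_j$ be the velocity of a best affine map in the definition of $\beta_j=\beta_j(u)$. Then $\beta_j\le8$, and
$$|\gamma(u')-\gamma(u)-(u'-u)\tilde v_j|\le2^{j+1}\beta_j\qquad\text{for }|u'-u|\le2^{j+3}.\tag{7}$$
Taking $u'-u=2^{j+3}$ gives $|\tilde v_j|\le3$. Taking $u'-u=2^{j+2}$ at scales $j$ and $j-1$ gives $|\tilde v_j-\tilde v_{j-1}|\le\beta_j+\beta_{j-1}$.

Round $\gamma(u)$ to a nearest $z\in\mathbb Z^2$ and $\tilde v_j$ to a nearest $v_j\in a\mathbb Z^2$. Put $b_j=1+\lfloor\beta_j/a\rfloor$. This is a code, whose weight we call $S(u)$.

Suppose $|K|=2^j$ and $u\in K^+$. Then $3\hat K\subset[u-2^{j+3},u+2^{j+3}]$. Each vertex of the pentagon is a point $\gamma(u')$ with $|u'-u|\le2^{j+1}$, lowered by at most $h_K\le2^{j+1}\beta_j+4\tau(2^j)$. By (7), its distance from $z+(u'-u)v_j$ is at most
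$$2^j(4\beta_j+2a)+4\tau(2^j)+1\le6\cdot2^j(ab_j+\sigma_j).$$
So all five vertices lie in $P_j$.

*Step 4: summation.* Almost every $u$ lies in $K^+$ for at most two intervals $K$ of each length. Apply (6), and then (3) to the single good configuration $\xi^u$. For the intervals in (4), this gives
$$\sum_{K:\,u\in K^+}\frac{|\Delta(K)|}{|K|}\le C\Big(\sqrt a\,S(u)+\sqrt{\sigma S(u)}\Big).\tag{8}$$
By Lemma 4 and the Cauchy–Schwarz inequality,
$$\int_0^\Lambda S(u)\,du\le q\Lambda+a^{-1}\sqrt{q\Lambda}\sqrt{C\Lambda}\le Cq\Lambda.$$
Integrate (8) over $[-\Lambda,2\Lambda]$, which contains every $K^+$. Since $S$ is periodic and $|K^+|=|K|$, we obtain
$$\sum_K|\Delta(K)|\le C\big(q^{3/4}+\sqrt{q\sigma}\big)\Lambda.$$
Together with (4), this proves the lemma. ∎

### C. Algorithm Design

**Lemma 6.** For $d=1$, a balancing rule exists if $\ell\ge40M/\kappa$.

*Proof.* Form a finite directed multigraph whose vertices are the pairs $(z,\xi|_{\mathcal V(z)})$, with $z\in(\ell\mathbb Z)^2\cap[0,R]^2$ and $\xi$ good. For each good $\xi$ and each ordered pair of neighboring grid points $z,z'$, join the corresponding vertices by an arc of weight $W_\xi([z,z'])-M\ell$.

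Directed cycles are closed walks, so none has positive weight by Lemma 5. Let $F(z,\xi)$ be the maximum weight of a path, possibly empty, ending at $(z,\xi|_{\mathcal V(z)})$. Put $F(z,\xi)=0$ if this pair is not a vertex. Then $F(z,\xi)$ depends only on $\xi|_{\mathcal V(z)}$. For good $\xi$, the arcs in the two directions give
$$|F(z',\xi)-F(z,\xi)-W_\xi([z,z'])|\le M\ell.\tag{9}$$

Across the face at $x$, transfer to the right
$$\pi_x(f)=F((x,f\ell),\xi)-F((x,(f-1)\ell),\xi).$$
This depends only on unit squares meeting $\mathcal V(x,f\ell)$. By subadditivity of $\tau$, a BS within $4\ell$ of $x$ knows them by time $(f+5)\ell$. Thus (a) holds.

Let $\xi$ be good. For vertical neighbors, (9) gives $|\pi_x(f)|\le M\ell$. For the cell $Q=[x,x+\ell]$, the value of $W_\xi$ on the rightward segment at time $f\ell$ is $\xi(Q\times[0,f\ell])$. Applying (9) at times $f\ell$ and $0$ gives $|s_Q(f)-fw_Q|\le2M\ell\le\theta/2$. Since $2^{-q}\le1/k$, Lemma 3 yields (b). ∎

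### D. Performance Analysis

*Proof of Theorem 1.* Let $k$ be the least power of two above $C/\varepsilon$, and let $\ell=\lceil C_\kappa\Phi_d(J)\rceil$, with both constants large. By (1), for $\varepsilon\le\varepsilon_0(\kappa)$ we have $R\le\varepsilon^{-3/2}$. Hence $q\le4J$ and $\Phi_1(q)\le4\Phi_1(J)$.

Lemma 6 for $d=1$, or Lemma 2 for $d=2$, now supplies a balancing rule. Since $R/N_0\le\varepsilon^{3/2}$, Lemma 1 gives the stated response time and $\sum_n(y_n-\bar y_n)\le\varepsilon N$. The utility bound follows because each $g_n$ is $\nu$-Lipschitz. ∎

## VI. Lower Bounds

Consider the alternating network and a policy with worst-case response time $L$. In this section, $\xi(n,t)=A_n(t)-1/2$, and $\xi(\Omega)$ is its sum over $\Omega$.

A *defect* is a drop, an idle slot at an even BS, or a busy slot at an odd BS. A *window* of side $R$ is a cube of $R^d$ BSs during $R$ consecutive slots.

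Under the hypotheses of Theorem 2, the three kinds of defect have long-run rates at most $\varepsilon N$, $\varepsilon N$ and $0$. For $R\le N_0$, every $R$ slots contain at least $N/(2R)^d$ disjoint windows. Therefore some window satisfies
$$\Pr(\text{the window contains a defect})\le9\varepsilon R^{d+1}.\tag{10}$$

On a line, two obstacles make defects more likely than this when $L$ is small. The first does not involve information.

**Lemma 7.** Let $d=1$ and let $q$ be a positive integer with $L\le cq^{3/4}$. Under any policy, even one that knows the future, every window of side $4\cdot64^q$ contains a defect with probability at least $2^{-Cq}$.

*Proof.* See Appendix C, which adapts Shor's construction [5]. ∎

The second obstacle is that a recent surplus in the middle of an interval is invisible at its ends. We hide such surpluses in a random chain of nested intervals.

**Lemma 8.** Let $d=1$, let the integer $q$ exceed an absolute constant, and suppose $\Gamma(q)\ge\sqrt q$ and $L\le c\sqrt{q\Gamma(q)}$. Under any $\tau$-policy, every window of side $R=2^q$ contains a defect with probability at least $2^{-Cq}$.

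*Proof.* *Step 1: conservation.* A task *belongs* to the last BS to which it was sent, or to its origin if it has not been sent. Place cuts at the half-integers. Let $F(x)$ be the number of sendings from the left of cut $x$ to its right during the window's slots, minus the number in the opposite direction.

The value $F(x)$ is determined by the actions of BSs within distance $L$ of $x$. Each task contributes at most one in absolute value, and $L\le q$, so $|F(x)|\le CR^2$.

For a dyadic interval $I$ of the window's BSs, bounded by cuts $x<x'$, put
$$Y(I)=\frac{\xi(I\times\text{window slots})}{|I|}+\frac{F(x)-F(x')}{|I|}.\tag{11}$$
Suppose the window has no defect and $|I|\ge2L$. Then $I$ serves exactly $R|I|/2$ tasks and drops none. So $|I|Y(I)$ is the change in the number of tasks belonging to $I$. That number is always at most $CL|I|$, and hence $|Y(I)|\le CL$.

*Step 2: hidden boxes.* Let $j_0=\lceil\log_28q\rceil$. For $j_0\le j<q$, put $h_j=\lceil\tau(2^j)/8\rceil$. For $|I|=2^j$, let $B(I)$ be the middle half of $I$ during the last $h_j$ slots of the window.

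If a cut $x$ is not interior to $I$, every BS within $L$ of $x$ is at distance at least $2^j/8$ from that middle half. Since $h_j-1<\tau(2^j)/8\le\tau(2^j/8)$, the value $F(x)$ does not depend on the arrivals in $B(I)$.

*Step 3: a biased law.* Put
$$H=\sum_{j=j_0}^{q-1}h_j2^{-j},\qquad\eta=\sqrt{q/H}.$$
For large $q$ we have $H\ge(\Gamma(q)-j_0)/8\ge\Gamma(q)/16\ge2$.

Let $I_q$ be the window's whole interval. Choose $I_j$ as a uniformly random half of $I_{j+1}$, down to $j=j_0$. Define
$$\psi=\eta\sum_{j=j_0}^{q-1}2^{-j}\mathbf 1_{B(I_j)}\le\frac14.$$
Let $\Pr^*$ be the law under which, given this chain, the arrivals are independent with means $1/2+\psi$. The policy is unchanged. We estimate the mean of $Z=Y(I_{j_0})-Y(I_q)$ under this law.

Condition on $I_{j+1}$. By Step 2, the values of $F$ at its ends and midpoint do not depend on the arrivals in any box $B(I')$ with $I'\subsetneq I_{j+1}$. The law of the remaining arrivals does not depend on the finer choices. So these three values are conditionally independent of $I_j$.

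The second term of (11) for $I_{j+1}$ is the average of that term over its two halves. It therefore has the same mean for $I_j$ as for $I_{j+1}$, and it contributes zero to $\mathbb E^*Z$.

A uniform BS of $I_{j_0}$ lies in the middle half of $I_j$ with probability $1/2$. So the first term of (11) has mean $\eta H/2$ for $I_{j_0}$. For $I_q$, its mean is $\eta\sum_jh_j/(2R)\le\eta/2$. Consequently
$$\mathbb E^*Z\ge\eta H/4\ge\sqrt{q\Gamma(q)}/16.$$
We have $Z\le CL$ when there is no defect, and $Z\le CR^2$ always. If the constant in the hypothesis is small enough, it follows that $\Pr^*(\text{defect})\ge1/(CR^2)$.

*Step 4: returning to the true law.* For every chain,
$$\sum_{n,t}\psi(n,t)^2\le2\eta^2\sum_{i\le j}2^{-i-j}|B(I_i)|\le2\eta^2H=2q.$$
Its likelihood ratio thus has second moment $\prod(1+4\psi^2)\le e^{8q}$ under the true law. The Cauchy–Schwarz inequality, averaged over chains, gives $\Pr^*(\text{defect})^2\le e^{8q}\Pr(\text{defect})$. The lemma follows. ∎

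*Proof of Theorem 2.* Let $d=1$ and $q=\lfloor J/C_1\rfloor$. Choose the absolute integer $C_1$ so large that the windows of Lemmas 7 and 8 fit in the network and their conclusions would contradict (10).

Lemma 7 then gives $L>cq^{3/4}$. If $\Gamma(q)\ge\sqrt q$, Lemma 8 gives $L>c\sqrt{q\Gamma(q)}$. Otherwise $\sqrt{q\Gamma(q)}\le q^{3/4}$. In both cases $L\ge c\Phi_1(q)$, and (1) yields $L\ge c\Phi_1(J)$.

Let $d=2$. We may assume $L\le J$, so windows of side $12L$ fit. With probability $2^{-1000L^3}$, a task arrives at every point of the central space-time cube of side $10L$. These $1000L^3$ tasks are served or dropped inside the window, whose even BSs have only $864L^3$ slots. A defect follows. By (10), $2^{-1000L^3}\le9\varepsilon(12L)^3$, so $L\ge cJ^{1/3}$. ∎

## VII. Conclusion

For dense plans on large lines and grids with known rates, we determined the optimal order of the response time needed beyond the plan's own round trip, in the worst case over such networks. In the plane, this order is $\log^{1/3}(1/\varepsilon)$ for every admissible signaling delay. On a line, it ranges from $\log^{3/4}(1/\varepsilon)$ to $\log(1/\varepsilon)$ and is governed by the sum $\Gamma$.

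The rule of Section V solves a path problem whose size can be exponential in a power of $1/\varepsilon$. An efficient rule with the same guarantee remains open, as do unknown rates and irregular topologies.

## Appendix A: Proof of Lemma 3

We use two standard inequalities [16].

- *Dudley's bound.* If a centered separable process has sub-Gaussian increments for a metric of diameter $D$ with covering numbers $\mathcal N(r)$, then $\mathbb E\sup_T|X_T-X_{T_0}|\le C\int_0^D\sqrt{\log(2\mathcal N(r))}\,dr$.
- *Bounded differences.* If changing the $i$th of several independent variables changes $Z$ by at most $c_i$, then $\Pr(Z>\mathbb EZ+s)\le\exp(-2s^2/\sum_ic_i^2)$.

By Hoeffding's lemma, $\xi(T)$ has sub-Gaussian increments for the metric $\sqrt{|T\triangle T'|}$. Map a rectangle $P$ affinely to the unit square and round the vertices of each triangle to a grid. This shows that the triangles in $P$ have an $r\sqrt{|P|}$-net of size at most $(C/r)^{12}$ for $0<r\le1$. Dudley's bound, with $T_0$ degenerate, gives $\mathbb EX_\xi(P)\le C\sqrt{|P|}$.

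Fix a code and let $Z$ be the left side of (3). By (2),
$$\mathbb EZ\le C\sum_j\sqrt{ab_j+\sigma_j}\le C\sqrt{S(aS+\sigma)}.$$
Changing the variable of one unit square changes $Z$ by at most the integral of $\sum_j2^{-j}\mathbf 1_{P_j}$ over that square. The squares of these bounds sum to at most
$$\Big\|\sum_j2^{-j}\mathbf 1_{P_j}\Big\|_2^2\le2\sum_{i\le j}2^{-i-j}|P_i|\le C(aS+\sigma).$$
So, for any fixed $C'$, a large enough constant in (3) makes its failure probability at most $e^{-C'S}$.

It remains to count the codes of weight $S$. There are at most $2^{q+2}$ choices of $z$, at most $2^S$ choices of $(b_j)$, and at most $Cq$ choices of $v_1$. Each subsequent $v_j$ has at most $(4(b_j+b_{j-1})+1)^2$ choices. The total is at most $e^{CS}$. A union bound over $S\ge q$ finishes the proof. ∎

## Appendix B: Proof of Lemma 4

Write $\gamma$ as a constant plus $\sum_{i\in\mathbb Z}\gamma_i$, where $\gamma_i$ contains the Fourier frequencies of absolute value in $[2^{-i},2^{1-i})$. The series converges uniformly because $\gamma'\in L^2$.

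With norms taken in $L^2[0,\Lambda]$, put $\omega_i=\|\gamma_i'\|$. Parseval's identity gives
$$\sum_i\omega_i^2\le\Lambda,\qquad\|\gamma_i\|\le C2^i\omega_i,\qquad\|\gamma_i''\|\le C2^{-i}\omega_i.$$

The quantity $\operatorname{dev}(I)$ is a seminorm in the curve, so we may treat each $\gamma_i$ separately. Let $I=[u-2^{j+3},u+2^{j+3}]$.

For $i\le j$, approximate $\gamma_i$ by zero and use
$$\sup_I|\gamma_i|^2\le|I|^{-1}\int_I|\gamma_i|^2+2\int_I|\gamma_i||\gamma_i'|.$$
The integral of the right side over $u$ is at most $C2^{i+j}\omega_i^2$.

For $i>j$, approximate $\gamma_i$ by a tangent line. The error is at most $|I|\int_I|\gamma_i''|$, whose norm as a function of $u$ is at most $C4^j2^{-i}\omega_i$.

Dividing the errors by $2^j$ and summing gives $\|\beta_j\|\le C\sum_i2^{-|i-j|/2}\omega_i$. Young's convolution inequality completes the proof. ∎

## Appendix C: Proof of Lemma 7

Put $\Lambda=64^q$, $\Lambda_j=8^{-j}\Lambda$ and $a=q^{-1/2}$. Shift coordinates so that the window is $[-\Lambda,3\Lambda)^2$. We construct curves $x=\varphi_j(t)$, starting from $\varphi_0\equiv\Lambda$.

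For $j=0,\dots,q-1$, divide $[0,\Lambda)$ into intervals $K$ of length $\Lambda_j$. For each $K$, reveal $\xi$ on the test set
$$U_K=\{(n,t)\in\mathbb Z^2:\ t\text{ is in the middle half of }K,\ |n-\varphi_j(t)|\le a\Lambda_j/8\}.$$
This set has at least $a\Lambda_j^2/16$ points. Obtain $\varphi_{j+1}$ by adding on each $K$ a tent that vanishes at the ends of $K$ and has slopes of size $a$. The tent has the sign of $\xi(U_K)$, with ties broken by a fair coin. All curves stay within $4\Lambda/7$ of $\varphi_0$.

On the middle half of $K$, the tent has size at least $a\Lambda_j/4$. All later curves and test sets lie within $\sum_{i>j}a\Lambda_i/2\le a\Lambda_j/14$ of $\varphi_{j+1}$ in the $x$ direction. So the test sets are disjoint, each reveals fresh variables, and the signs are independent and fair.

Let
$$\Omega=\{(n,t)\in\mathbb Z^2:0\le t<\Lambda,\ 0\le n\le\varphi_q(t)\}.$$
The set $U_K$ lies inside $\Omega$ if its sign is positive and outside otherwise. Unrevealed variables have conditional mean zero. Since the positive part of a sum of $m$ fair signs has mean at least $c\sqrt m$,
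$$\mathbb E\,\xi(\Omega)=\sum_K\mathbb E\,\xi(U_K)^+\ge cq\sqrt a\,\Lambda=cq^{3/4}\Lambda.$$

At almost every time in $[0,\Lambda]$, the slope of $\varphi_q$ is $a$ times a sum of $q$ independent signs. Its total variation therefore satisfies $\mathbb E\operatorname{TV}(\varphi_q)\le a\sqrt q\,\Lambda=\Lambda$.

Suppose the window has no defect. Every task arriving in $\Omega$ is then served at an even BS $n$ in a slot $t$ with
$$0\le t<\Lambda+L,\qquad -L\le n\le L+\max_{[t-L,t]}\varphi_q.$$
There are at most $|\Omega|/2+CL(\Lambda+\operatorname{TV}(\varphi_q))$ such pairs. Hence
$$Z=\xi(\Omega)-CL\big(\Lambda+\operatorname{TV}(\varphi_q)\big)$$
is nonpositive when there is no defect. It is always at most $\Lambda^2$. If $L\le cq^{3/4}$ with $c$ small enough, then $\mathbb EZ\ge1$. A defect thus has probability at least $\Lambda^{-2}=2^{-12q}$. ∎
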